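# On Norm Estimates of the Fréchet Subdifferential for Attained Suprema of Continuous Functions

Claude

*Autonomous unpublished manuscript*

MSC 49J52, 46B20

**Abstract.** In a nonreflexive space, the general upper estimates for the Fréchet subdifferential of a supremum involve a weak\* closure. We ask when the norm closure suffices. In an Asplund space it suffices for a countable family of continuous functions if the supremum is attained and continuous, and either the supremum or every member of the family is locally uniformly continuous. In a nonreflexive Asplund space, none of these hypotheses can be omitted. For arbitrary index sets we consider continuous suprema that are attained at each point by a function subdifferentiable there. On a separable space, all such suprema satisfy the norm estimate with exactly active indices if and only if the space contains no copy of $\ell_1$. This follows from a version of Simons' sup-limsup theorem for continuous, everywhere Fréchet subdifferentiable functions on an arbitrary Banach space. No convexity is assumed.

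**Keywords:** supremum of continuous functions, Fréchet subdifferential, Asplund space, James boundary, Simons' theorem

## Introduction

Let continuous functions $f_\gamma:\mathbb X\to\mathbb R$ $(\gamma\in\Gamma)$ be given on a real Banach space $\mathbb X$, and put

$$f(x)=\sup_{\gamma\in\Gamma}f_\gamma(x).$$

For a point $\hat x$ with finite $f(\hat x)$ and a positive $\varepsilon$, collect the Fréchet subgradients at nearby points of the graphs:

$$\Xi_\varepsilon=\bigcup\big\{\hat\partial f_\gamma(x)\ \big|\ \gamma\in\Gamma,\ \|x-\hat x\|<\varepsilon,\ |f_\gamma(x)-f(\hat x)|<\varepsilon\big\}.$$

Khlopin [10, Theorem 1, (2.10)] proved that, in a Fréchet smooth space,

$$\hat\partial f(\hat x)\subset\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}\operatorname{co}\Xi_\varepsilon. \tag{0.1}$$

The earlier estimates in Asplund spaces [13; 15] also contain the weak\* closure. We ask when it can be replaced by the norm closure:

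$$\hat\partial f(\hat x)\subset\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{co}\Xi_\varepsilon. \tag{0.2}$$

In a reflexive space the two inclusions coincide. In general they differ considerably. At a local minimizer, (0.2) provides convex combinations of subgradients with arbitrarily small norm. Under (0.1) all these combinations may have norm one, as happens for the coordinate functionals on $c_0$.

For bounded families of linear functionals, the question belongs to the theory of James boundaries. The theorems of Rodé [16] and Godefroy [7] show that, under separability assumptions, it is enough for the supremum to be attained at every point. We prove that attainment has the same effect on nonconvex functions, under the hypotheses of Theorem 1 and Corollary 1 below.

The proofs share one scheme. We consider the closed set on which the desired property of $f$ fails locally. The Baire theorem gives a function $g$ that has this property and agrees with $f$, or approximates it uniformly, on a portion of that set. The functions $\max(g,f-\delta)$ then have the property on a whole neighborhood, and letting $\delta\downarrow0$ gives a contradiction.

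Section 1 lists the tools. Section 2 states the results and compares them with earlier work. Sections 3–5 contain the proofs.

## 1. Basic Definitions and Preliminaries

The symbols $\operatorname{co}$, $\operatorname{cl}$, and $\operatorname{cl}^{w^*}$ stand for the convex hull, the norm closure, and the weak\* closure. We write $B$ and $B^*$ for the closed unit balls of the space under consideration and of its dual.

A function is *locally uniformly continuous* on an open set if it is uniformly continuous on some neighborhood of each point of this set. Every locally Lipschitz function has this property.

The Fréchet subdifferential of $g$ at a point $x$ with finite $g(x)$ is

$$\hat\partial g(x)=\Big\{\zeta\in\mathbb X^*\ \Big|\ \liminf_{y\to x}\frac{g(y)-g(x)-\zeta(y-x)}{\|y-x\|}\ge0\Big\}.$$

For a continuous convex function it is the subdifferential of convex analysis. Two rules follow directly from the definition. First,

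$$g\le h,\quad g(x)=h(x)\quad\Longrightarrow\quad\hat\partial g(x)\subset\hat\partial h(x). \tag{1.1}$$

Second, if $\theta$ is increasing and $C^1$-smooth on an open interval containing the range of $g$, then

$$\theta'(g(x))\,\hat\partial g(x)\subset\hat\partial(\theta\circ g)(x). \tag{1.2}$$

Asplund spaces are the Banach spaces whose separable subspaces have separable duals. The square of an Asplund space is Asplund, and the dual ball of an Asplund space is weak\* sequentially compact [12]. Every non-Asplund space has an equivalent norm that is nowhere Fréchet differentiable [5, Section I.5].

We need four known results. The first two are Ekeland's variational principle [1, Section 2.1] and Fabian's fuzzy sum rule [12, Theorem 2.33].

**Proposition 1.** *Let $g$ be continuous and bounded below on a complete metric space $(M,d)$. For all $y\in M$ and $\lambda>0$ there is $z\in M$ that minimizes $g+\lambda d(\cdot,z)$ and satisfies $g(z)+\lambda d(z,y)\le g(y)$.*

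**Proposition 2.** *Let $z$ be a local minimizer of $g+p$ in an Asplund space, where $g$ is continuous near $z$ and $p$ is Lipschitz. For every $\eta>0$ there are $z',z''\in z+\eta B$ with $0\in\hat\partial g(z')+\hat\partial p(z'')+\eta B^*$.*

The other two come from the geometry of Banach spaces.

**Proposition 3** (Odell–Rosenthal [14], Haydon [8]). *If $\mathbb X$ is separable and contains no isomorphic copy of $\ell_1$, then every element of $\mathbb X^{**}$ is the weak\* limit of a sequence from $\mathbb X$. If $\mathbb X$ contains such a copy, then some weak\* compact convex subset of $\mathbb X^*$ differs from the norm-closed convex hull of its extreme points.*

**Proposition 4** (James [9]). *If $\mathbb X$ is not reflexive, there are bounded sequences $(v_k)\subset\mathbb X$ and $(\varphi_i)\subset\mathbb X^*$ with $\varphi_iv_k=1$ for $i\le k$ and $\varphi_iv_k=0$ for $i>k$.*

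## 2. The main results

All the functions $f_\gamma$ below are real-valued and continuous. An index $\gamma$ is *active* at $x$ if $f_\gamma(x)=f(x)$. The supremum is *attained* on a set if every point of this set has an active index.

We begin with countable families. Finite families are included by repeating indices.

**Theorem 1.** *Let $\mathbb X$ be an Asplund space, let $\Gamma=\mathbb N$, and let $f$ be finite and continuous on an open neighborhood $\Omega$ of $\hat x$. Assume one of the following conditions:*

*(a) the supremum is attained on $\Omega$, and either $f$ or every $f_\gamma$ is locally uniformly continuous on $\Omega$;*

*(b) every $f_\gamma$ is locally uniformly continuous on $\Omega$, and there are positive numbers $\delta_n\to0$ such that*

$$\sup_{n\in\mathbb N}\frac{f(x)-\max_{\gamma\le n}f_\gamma(x)}{\delta_n}<+\infty\quad\text{for each }x\in\Omega. \tag{2.1}$$

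*Then (0.2) holds. That is, for all $\xi\in\hat\partial f(\hat x)$ and $\varepsilon>0$ there are finitely many indices $\gamma_i$, points $x_i$, subgradients $\zeta_i\in\hat\partial f_{\gamma_i}(x_i)$, and positive $\alpha_i$ with*

$$\sum_i\alpha_i=1,\qquad\|x_i-\hat x\|<\varepsilon,\qquad|f_{\gamma_i}(x_i)-f(\hat x)|<\varepsilon,\qquad\Big\|\xi-\sum_i\alpha_i\zeta_i\Big\|<\varepsilon.$$

Arbitrary index sets are handled by a theorem about a single function. It says that one subgradient chosen at each point controls all the others.

**Theorem 2.** *Let $\Omega$ be an open subset of a Banach space $\mathbb X$, let $f:\Omega\to\mathbb R$ be continuous, and let a set $S\subset\mathbb X^*$ meet $\hat\partial f(x)$ for every $x\in\Omega$. Let $\hat x\in\Omega$ and $\xi\in\hat\partial f(\hat x)$. Then every bounded sequence $(v_k)\subset\mathbb X$ satisfies*

$$\limsup_{k\to\infty}\xi v_k\le\sup_{\zeta\in S}\limsup_{k\to\infty}\zeta v_k. \tag{2.2}$$

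*Moreover, $\xi\in\operatorname{cl}\operatorname{co}S$ if $S$ is norm separable, or if every element of $\mathbb X^{**}$ is the weak\* limit of a sequence from $\mathbb X$.*

**Corollary 1.** *For a separable Banach space $\mathbb X$, the following are equivalent:*

*(i) $\mathbb X$ contains no isomorphic copy of $\ell_1$;*

*(ii) the estimate*

$$\hat\partial f(\hat x)\subset\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{co}\bigcup_{\substack{\gamma\in\Gamma,\ \|x-\hat x\|<\varepsilon,\\ f_\gamma(x)=f(x)}}\hat\partial f_\gamma(x) \tag{2.3}$$

*holds for every family, with any index set, such that $f$ is finite and continuous near $\hat x$ and every $x$ near $\hat x$ has an active index $\gamma$ with $\hat\partial f_\gamma(x)\ne\varnothing$.*

Since $f$ is continuous, (2.3) implies (0.2). Condition (ii) covers every continuous attained supremum of Fréchet differentiable functions.

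The last theorem shows that no hypothesis of Theorem 1(a) can be omitted.

**Theorem 3.** *On every nonreflexive Asplund space, (0.2) fails at $\hat x=0$ for some family of each of the following kinds:*

*(i) a countable family of linear functionals with a Lipschitz supremum that is not everywhere attained;*

*(ii) an uncountable uniformly Lipschitz family whose supremum is zero and is everywhere attained;*

*(iii) a countable family of $C^1$-smooth Lipschitz functions whose supremum is everywhere attained but discontinuous;*

*(iv) a pair of continuous functions $\psi$ and $-\psi$.*

*On every non-Asplund space, (0.2) fails for some pair of locally Lipschitz functions.*

**Remark 1.** Let $K\subset\mathbb X^*$ be weak\* compact and convex. A set $S\subset K$ is a *James boundary* if every $x\in\mathbb X$ attains its maximum over $K$ at a point of $S$. For the support function $f$ of $K$, this means that $S$ meets every $\hat\partial f(x)$. Also, $\hat\partial f(0)=K$. In this case (2.2) is Simons' sup-limsup theorem [17], and the last assertion of Theorem 2 gives the theorems of Rodé [16] and Godefroy [7]. Our proof does not use these results.

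**Remark 2.** In case (a), the proof never uses the inequalities $f_\gamma\le f$. Thus (0.2) holds in an Asplund space for any continuous $f$ with $f(x)\in\{f_\gamma(x)\mid\gamma\in\mathbb N\}$ on $\Omega$, provided that $f$ or every $f_\gamma$ is locally uniformly continuous. An example is a continuous attained max-min of countably many locally Lipschitz functions.

**Remark 3.** In (2.1) the sequence $\delta_n$ may tend to zero arbitrarily slowly, and the bound may depend on $x$. Hence, under the other assumptions of case (b), estimate (0.2) can fail only if every prescribed rate of convergence of the finite maxima is violated at points arbitrarily close to $\hat x$.

**Remark 4.** Separability is needed in Corollary 1 even for linear families. Take the coordinate functionals on $c_0(\Gamma)$ with uncountable $\Gamma$. Their supremum is attained, because every vector has a zero coordinate. We have $0\in\hat\partial f(0)$, while all convex combinations of these functionals have norm one.

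The closest earlier results known to us are the following.

- In reflexive spaces, the estimates of Ledyaev and Treiman [11, Theorem 3.2] and Khlopin [10] need no attainment.
- In Asplund spaces, Mordukhovich and Nghia [13, Theorem 3.1] treat uniformly Lipschitz families, and Pérez-Aros [15, Theorem 3.8] treats lower semicontinuous families. Both use the weak\* closure.
- Pérez-Aros [15, Proposition 3.6] obtains a norm conclusion for an increasing family at a *robust* local minimum, where $\inf\sup=\sup\inf$ on a neighborhood. Attainment does not imply robustness. On $c_0$, the functions $f_n(x)=\min(0,\|x\|-2\sup_{k\ge n}|x_k|)$ increase and attain their supremum $0$ everywhere, yet $\inf_{rB}f_n=-r$ for all $n$.
- James boundaries and selections of the duality mapping are studied in [2; 3; 6]. In the terms of Remark 1, this work concerns support functions.
- Vanderwerff and Zhu [18] showed that the norm fuzzy sum rule fails for lower semicontinuous functions in every infinite-dimensional space. Theorem 3(iv) is a related obstruction for the convexified maximum rule.

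Several ingredients of the proofs are classical. Step 2 in Section 3 is the usual decoupling argument of fuzzy calculus [1, Chapter 3], so the finite case of Theorem 1 is essentially known. Condition (4.1) is a form of weak decrease in the sense of [4]. Applying the Baire theorem to a closed exceptional set is familiar from Denjoy integration, and gluing by a maximum is familiar from Perron's method.

## 3. The proof of Theorem 1

Let $C\subset\mathbb X^*$ be convex and norm closed. Call a continuous function on an open set a *$C$-function* if all its Fréchet subgradients lie in $C$. This property is local and is preserved by adding constants.

**Step 0.** We first combine Propositions 1 and 2. In an Asplund space, let $g$ be continuous on an open set containing $y+rB$, and let $p$ be convex and Lipschitz. Suppose that, for some $\eta>0$,

$$(g+p)(y)\le\inf_{y+rB}(g+p)+\eta r/2. \tag{3.1}$$

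We claim that there are a subgradient $\zeta$ of $g$ at a point of $y+rB$ and a subgradient $\pi$ of $p$ at some point such that

$$\|\zeta+\pi\|\le2\eta. \tag{3.2}$$

Indeed, Proposition 1 on $y+rB$ gives a point $z$ with $\|z-y\|\le r/2$ that locally minimizes $g+p+\eta\|\cdot-z\|$. Apply Proposition 2 with tolerance $\min(\eta,r/2)$, and then the convex sum rule to $p+\eta\|\cdot-z\|$.

**Step 1.** *A uniform limit $g$ of $C$-functions is a $C$-function.*

Let $\xi\in\hat\partial g(x)$ and $\eta>0$. Put $p(y)=-\xi(y-x)+\eta\|y-x\|$. For some $r>0$, the ball $x+rB$ lies in the domain of $g$, and $x$ minimizes $g+p$ on it. Take a $C$-function $h$ with $|h-g|\le\eta r/4$. Then $h+p$ satisfies (3.1) at $x$.

All subgradients of $p$ lie in $-\xi+\eta B^*$. So (3.2) gives $\zeta\in C$ with $\|\zeta-\xi\|\le3\eta$. Since $C$ is closed and $\eta$ is arbitrary, $\xi\in C$.

**Step 2.** *Let $g_1,g_2$ be $C$-functions on an open set. Then $\min(g_1,g_2)$ is a $C$-function. If $g_2$ is locally uniformly continuous, then $\max(g_1,g_2)$ is also a $C$-function.*

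The first assertion follows from (1.1). For the second, let $\xi$ be a subgradient of the maximum at $x$. After a translation, subtraction of an affine function, and replacement of $C$ by $C-\xi$, we may assume that $x=0$, $\xi=0$, and $\max(g_1,g_2)(0)=0$. We must show that $0\in C$.

Fix $\eta>0$. Choose $r,R>0$ so that $rB$ lies in the domain, $g_2$ is uniformly continuous on $rB$, and

$$|g_1(y)|\le R,\qquad|g_2(y)|\le R,\qquad\max(g_1,g_2)(y)+\eta\|y\|\ge0\qquad(y\in rB).$$

Put $\beta=\eta r/4$. Choose $\rho>0$ so that $|g_2(y_1)-g_2(y_2)|\le\beta$ whenever $y_1,y_2\in rB$ and $\|y_1-y_2\|\le\rho$. The function

$$\mu(a,b)=\beta\ln(e^{a/\beta}+e^{b/\beta})$$

lies between $\max(a,b)$ and $\max(a,b)+\beta$. Its partial derivatives are positive and add up to one. In $\mathbb X\times\mathbb X$ with the sum norm, define

$$F(y_1,y_2)=\mu(g_1(y_1),g_2(y_2)),\qquad p(y_1,y_2)=\eta\|y_1\|+\frac R\rho\|y_1-y_2\|.$$

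On the ball of radius $r$ we have $F+p\ge-\beta$. Indeed, if $\|y_1-y_2\|\le\rho$, then $F(y_1,y_2)\ge\max(g_1,g_2)(y_1)-\beta$. Otherwise $F\ge-R$ and $p\ge R$. Since $(F+p)(0,0)\le\beta$, condition (3.1) holds.

By Step 0, there are $(\zeta_1,\zeta_2)\in\hat\partial F(u_1,u_2)$, with $u_1,u_2\in rB$, and a subgradient $(\pi_1,\pi_2)$ of $p$ such that $\|\zeta_i+\pi_i\|\le2\eta$ for $i=1,2$. The inequality $p(y_1+w,y_2+w)\le p(y_1,y_2)+\eta\|w\|$ gives $\|\pi_1+\pi_2\|\le\eta$. Hence

$$\|\zeta_1+\zeta_2\|\le5\eta.$$

Let $\lambda_1,\lambda_2$ be the partial derivatives of $\mu$ at $(g_1(u_1),g_2(u_2))$. We have $\zeta_1\in\hat\partial(\theta\circ g_1)(u_1)$ for $\theta=\mu(\cdot,g_2(u_2))$. Applying (1.2) to $\theta^{-1}$, we obtain $\zeta_1/\lambda_1\in\hat\partial g_1(u_1)\subset C$. In the same way, $\zeta_2/\lambda_2\in C$. By convexity, $\zeta_1+\zeta_2\in C$. Letting $\eta\downarrow0$ gives $0\in C$.

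**Step 3.** Now fix $\varepsilon>0$ and take $C=\operatorname{cl}\operatorname{co}\Xi_\varepsilon$. Shrink $\Omega$ so that $\|x-\hat x\|<\varepsilon$ and $|f(x)-f(\hat x)|<\varepsilon/2$ on it. Then

$$f_\gamma\text{ is a }C\text{-function on the open set }\{x\in\Omega\mid|f_\gamma(x)-f(x)|<\varepsilon/2\}. \tag{3.3}$$

Let $E$ be the set of points of $\Omega$ that have no neighborhood on which $f$ is a $C$-function. It suffices to prove that $E$ is empty. Suppose that it is not. Being relatively closed in $\Omega$, the set $E$ is a Baire space.

We claim that some open set $V\subset\Omega$ meets $E$ and has the following property. For every $\delta\in(0,\varepsilon/2)$ there is a continuous $g:V\to\mathbb R$ such that

1. $|g-f|<\delta$ on $E\cap V$;
2. $g$ is a $C$-function near every point of $V$ at which $|g-f|\le\delta$;
3. $g$ or $f$ is locally uniformly continuous on $V$.

In case (a), the countably many relatively closed sets $\{x\in\Omega\mid f_\gamma(x)=f(x)\}$ cover $E$. By the Baire theorem, one of them contains a nonempty set $E\cap V$ with $V\subset\Omega$ open. Take the corresponding $f_\gamma$ as $g$ and use (3.3).

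In case (b), put $F_n=\max_{\gamma\le n}f_\gamma$. The relatively closed sets

$$A_j=\{x\in\Omega\mid f(x)-F_n(x)\le j\delta_n\text{ for all }n\}\qquad(j\in\mathbb N)$$

cover $E$. So some $A_j$ contains a nonempty set $E\cap V$ with $V\subset\Omega$ open. Given $\delta$, take $g=F_n$ with $j\delta_n<\delta$. Properties 1 and 3 are clear.

To check property 2, let $f(x)-F_n(x)\le\delta$. Near $x$, the function $F_n$ is the maximum of those $f_\gamma$, $\gamma\le n$, for which $f_\gamma(x)=F_n(x)$. Each of them is a $C$-function near $x$ by (3.3). Repeated use of Step 2 proves the claim.

**Step 4.** For $\delta$ and $g$ as above, define on $V$

$$h_\delta=\min\big(f+\delta,\ \max(g,f-\delta)\big).$$

We check that $h_\delta$ is a $C$-function near each $x\in V$.

- If $x\in E$, then $h_\delta=g$ near $x$ by property 1 and continuity, and property 2 applies.
- If $x\notin E$ and $|g(x)-f(x)|>\delta$, then near $x$ the function $h_\delta$ equals $f+\delta$ or $f-\delta$. Both are $C$-functions near $x$.
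- If $x\notin E$ and $|g(x)-f(x)|\le\delta$, then $g$ and $f\pm\delta$ are $C$-functions near $x$. Step 2 applies by property 3.

The set $V$ does not depend on $\delta$, and $|h_\delta-f|\le\delta$ on $V$. By Step 1, $f$ is a $C$-function on $V$. This contradicts $E\cap V\ne\varnothing$.

Hence $\hat\partial f(\hat x)\subset\operatorname{cl}\operatorname{co}\Xi_\varepsilon$ for every $\varepsilon>0$. ∎

## 4. The proofs of Theorem 2 and Corollary 1

Proposition 2 is not available in a general Banach space. We therefore replace $C$-functions by a class defined through function values.

**Step 0.** To prove (2.2), we may assume that $v_k\in B$. We may also assume that $\xi v_k$ converges, since passing to a subsequence that realizes the upper limit does not increase the right-hand side. Denote this right-hand side by $c$. Only the case of finite $c$ needs proof.

Fix $\eta>0$, and put

$$b=c+2\eta,\qquad Y_m=\operatorname{cl}\operatorname{co}\{v_k\mid k\ge m\}\subset B.$$

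Call a continuous function $g$ *slow* on an open set $G$ if

$$\inf_{v\in Y_m}g(x+tv)\le g(x)+bt\quad\text{whenever }m\in\mathbb N,\ t>0,\ x+tB\subset G. \tag{4.1}$$

This property passes to open subsets and to uniform limits.

**Step 1.** *If $g$ is slow on a neighborhood of each point of $G$, then it is slow on $G$.*

Fix $m,t,x$ as in (4.1) and $\varkappa>0$. The set

$$M=\{(s,w)\in[0,t]\times\mathbb X\mid w\in sY_m,\ g(x+w)\le g(x)+(b+\varkappa)s\}$$

is closed and contains $(0,0)$. Apply Proposition 1 to the function $(s,w)\mapsto-s$ with $\lambda=1/3$. We obtain $(s,w)\in M$ such that

$$s'-s\le\tfrac13\big(|s'-s|+\|w'-w\|\big)\quad\text{for all }(s',w')\in M. \tag{4.2}$$

Suppose that $s<t$. Since $g$ is slow near $x+w$, there are $\tau\in(0,t-s]$ and $v\in Y_m$ with

$$g(x+w+\tau v)\le g(x+w)+(b+\varkappa)\tau.$$

The convexity of $Y_m$ gives $(s+\tau,w+\tau v)\in M$. Then (4.2) yields $\tau\le2\tau/3$, which is false. So $s=t$, and letting $\varkappa\downarrow0$ proves (4.1).

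**Step 2.** Let $E$ be the set of points of $\Omega$ that have no neighborhood on which $f$ is slow. It is relatively closed, and $f$ is slow on $\Omega\setminus E$ by Step 1. Suppose that $E\ne\varnothing$.

For each $a\in E$ choose $\zeta_a\in S\cap\hat\partial f(a)$. Let $A_n$ consist of those $a\in E$ for which

$$\|\zeta_a\|\le n,\qquad\zeta_av_k\le c+\eta\ \text{ for all }k\ge n,$$

$$f(y)\ge f(a)+\zeta_a(y-a)-\eta\|y-a\|\ \text{ for all }y\in\Omega\text{ with }\|y-a\|\le1/n.$$

These sets cover $E$. By the Baire theorem, there are $n$ and an open set $V\subset\Omega$ of diameter at most $1/n$ such that $E\cap V$ is nonempty and $A=A_n\cap V$ is dense in it. Define

$$g(y)=\sup_{a\in A}\big[f(a)+\zeta_a(y-a)-\eta\|y-a\|\big]\qquad(y\in V).$$

Then $g\le f$ on $V$, and $g$ is Lipschitz with constant $n+\eta$. Also $g=f$ on $A$, and hence on $E\cap V$ by continuity. For $a\in A$ and $v\in Y_n$ we have $\zeta_av+\eta\|v\|\le b$. Therefore

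$$g(y+tv)\le g(y)+bt\quad\text{for all }v\in Y_n,\ t>0\text{ with }y,\,y+tv\in V. \tag{4.3}$$

Since $Y_{\max(m,n)}\subset Y_m\cap Y_n$, the function $g$ is slow on $V$.

**Step 3.** For $\delta>0$ put $h_\delta=\max(g,f-\delta)$ on $V$. Near each point of $E\cap V$ this function equals $g$, so it is slow there.

It is also slow on $V\setminus E$. Indeed, let $x+tB\subset V\setminus E$ and $m\in\mathbb N$, and put $l=\max(m,n)$. By (4.3) and the slowness of $f$ outside $E$,

$$\inf_{v\in Y_m}h_\delta(x+tv)\le\max\Big(g(x)+bt,\ \inf_{v\in Y_l}f(x+tv)-\delta\Big)\le h_\delta(x)+bt.$$

By Step 1, $h_\delta$ is slow on $V$. Since $f-\delta\le h_\delta\le f$, the function $f$ is slow on $V$ as well. This contradicts $E\cap V\ne\varnothing$. Thus $E$ is empty, and $f$ is slow on $\Omega$.

**Step 4.** Choose $t>0$ such that $\hat x+tB\subset\Omega$ and $f(\hat x+tv)\ge f(\hat x)+t\xi v-\eta t$ for all $v\in B$. Then (4.1) gives

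$$\inf_{k\ge m}\xi v_k=\inf_{v\in Y_m}\xi v\le c+3\eta.$$

Letting $m\to\infty$ and then $\eta\downarrow0$ proves (2.2).

Now assume one of the two additional hypotheses, and suppose that $\xi\notin\operatorname{cl}\operatorname{co}S$. There is $\Phi\in\mathbb X^{**}$ of norm one with $\Phi\xi>\sup_{\zeta\in S}\Phi\zeta$. Any bounded sequence in $\mathbb X$ that converges to $\Phi$ pointwise on $S\cup\{\xi\}$ contradicts (2.2).

If $\Phi$ is the weak\* limit of a sequence from $\mathbb X$, that sequence is bounded and we are done. If $S$ is separable, let $(\zeta_i)$ be dense in $S\cup\{\xi\}$. Goldstine's theorem gives $v_k\in B$ with $|\zeta_iv_k-\Phi\zeta_i|<1/k$ for $i\le k$, and this sequence has the required property. Theorem 2 follows. ∎

**Proof of Corollary 1.** Assume (i), and fix a small $\varepsilon>0$. Let $S$ be the union in (2.3). By (1.1), $S$ meets $\hat\partial f(x)$ whenever $\|x-\hat x\|<\varepsilon$. Proposition 3 and Theorem 2 give $\hat\partial f(\hat x)\subset\operatorname{cl}\operatorname{co}S$, which proves (ii).

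If (i) fails, take the weak\* compact convex set $K$ from Proposition 3, and let the family consist of its extreme points. By the Krein–Milman theorem, the supremum is the support function of $K$ and is everywhere attained. We have $\hat\partial f(0)=K$, while the right-hand side of (2.3) lies in the norm-closed convex hull of the extreme points. So (ii) fails. ∎

## 5. The proof of Theorem 3

**Step 0.** Let $\mathbb X$ be a nonreflexive Asplund space, and take $(v_k)$ and $(\varphi_i)$ from Proposition 4. The ball $B^*$ is weak\* sequentially compact, and the closed span of $(v_k)$ has a separable dual. Passing to a common subsequence, we may assume that $\varphi_i\to\varphi$ weak\* in $\mathbb X^*$ and $v_k\to\Phi$ weak\* in $\mathbb X^{**}$.

The functional $\varphi$ vanishes at every $v_k$, so we may replace $\varphi_i$ by $\varphi_i-\varphi$. Now $\varphi_i\to0$ weak\*, and $\Phi\varphi_i=1$ for all $i$.

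Suppose that a function $g:\mathbb X\to\mathbb R$ satisfies

$$\liminf_{k\to\infty}g(x+tv_k)\le g(x)-t\quad\text{for all }x\in\mathbb X,\ t>0. \tag{5.1}$$

Then $\Phi\zeta\le-1$ for every Fréchet subgradient $\zeta$ of $g$. Indeed, let $\zeta\in\hat\partial g(x)$ and $\eta>0$. For small $t$ we have $g(x+tv_k)\ge g(x)+t\zeta v_k-\eta t$ for all $k$. Hence $\Phi\zeta\le-1+\eta$.

Put $M_j(x)=\sup_{i\ge j}\varphi_ix$. These functions are nonnegative and Lipschitz, vanish at the origin, and decrease pointwise to zero.

Fix $x$ and $t>0$, and let $y_k=x+tv_k$. Then $\varphi_iy_k=\varphi_ix+t$ for $i\le k$, and $\varphi_iy_k=\varphi_ix$ for $i>k$. Consequently, as $k\to\infty$,

$$M_j(y_k)\to M_j(x)+t\ \text{ for fixed }j,\qquad M_k(y_k)\to t,\qquad M_{k+1}(y_k)\to0. \tag{5.2}$$

**Step 1.** For (i), take the standard example $f_n=\varphi_n$. Then $f=M_1$, so $0\in\hat\partial f(0)$. However, $\Phi=1$ on $\Xi_\varepsilon$.

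For (ii), take $\Gamma=\mathbb X$ and $f_\gamma(x)=-M_1(x-\gamma)$. The supremum is zero and is attained at $\gamma=x$. By (5.2), every $f_\gamma$ satisfies (5.1). Thus $\Phi\le-1$ on $\Xi_\varepsilon$, while $0\in\hat\partial f(0)$.

For (iii), choose a $C^1$-smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,+\infty)$. Put

$$f_{n,m}(x)=\theta\big(m(\varphi_1x-\varphi_nx)\big)\qquad(n,m\in\mathbb N).$$

The supremum is everywhere attained. It equals $0$ on the set $Z=\{x\mid\varphi_1x\le\varphi_nx\text{ for all }n\}$ and $1$ outside it. Since $0\in Z$ and $\varphi_1\le0$ on $Z$, we have $\varphi_1\in\hat\partial f(0)$. Every derivative of $f_{n,m}$ is a multiple of $\varphi_1-\varphi_n$. So $\Phi$ vanishes on $\Xi_\varepsilon$, whereas $\Phi\varphi_1=1$.

Thus (0.2) fails in all three cases. By Theorem 1, the supremum in (i) is not everywhere attained.

**Step 2.** For (iv), define

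$$\psi=\sum_{j=1}^\infty(-1)^j(M_j-M_{j+1}).$$

Let $\psi_m$ be the sum of the terms with $j<m$. Since the differences $M_j-M_{j+1}$ are nonnegative, $|\psi-\psi_m|\le M_m$. Hence

$$\limsup_{y\to x}|\psi(y)-\psi(x)|\le2M_m(x)$$

for every $m$, and $\psi$ is continuous.

For $y_k=x+tv_k$ and $k>m$, separating the term $j=k$ gives

$$\big|\psi(y_k)-\psi_m(y_k)-(-1)^k\big(M_k(y_k)-M_{k+1}(y_k)\big)\big|\le M_m(y_k)-M_k(y_k)+M_{k+1}(y_k).$$

By (5.2), the right-hand side tends to $M_m(x)$, and $\psi_m(y_k)\to\psi_m(x)$. Therefore

$$\limsup_{k\to\infty}\big|\psi(x+tv_k)-\psi(x)-(-1)^kt\big|\le2M_m(x).$$

Letting $m\to\infty$ shows that this upper limit is zero. So $\psi$ satisfies (5.1) along odd $k$, and $-\psi$ satisfies it along even $k$. For the family $\{\psi,-\psi\}$ we obtain $\Phi\le-1$ on $\Xi_\varepsilon$. On the other hand, $f=|\psi|$ has a minimum at the origin, so $0\in\hat\partial f(0)$.

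**Step 3.** Let $\mathbb X$ be non-Asplund, and let $N$ be a nowhere Fréchet differentiable equivalent norm. Since $N$ is convex and continuous, $-N$ has no Fréchet subgradients.

Take a nonzero $\varphi\in\mathbb X^*$ and put $q=-|\varphi|(1+N)/2$. This function has no Fréchet subgradients either.

- If $\varphi x=0$, choose $e$ with $\varphi e=1$. Then $q(x+te)\le q(x)-|t|/2$ for all real $t$, which excludes a subgradient.
- If $\varphi x\ne0$, then $2/|\varphi|$ is positive and $C^1$-smooth near $x$. A subgradient of $q$ at $x$ would give a subgradient of the product $2q/|\varphi|=-1-N$.

For the pair $q+\varphi$, $q-\varphi$, the set $\Xi_\varepsilon$ is therefore empty. The maximum of this pair is $f=|\varphi|(1-N)/2$, which has a local minimum at the origin. So (0.2) fails. ∎

**Remark 5.** The conclusion of Theorem 1 cannot be strengthened to (2.3) in any nonreflexive Asplund space. Add $-M_1$ to the family $\{\varphi_n\}$. The supremum $M_1$ is now attained, by some $\varphi_n$ where $M_1>0$ and by $-M_1$ elsewhere. At the points where $-M_1$ is active it has a maximum, so its only possible subgradient there is zero. This is excluded by Step 0. Hence the right-hand side of (2.3) lies in $\{\Phi=1\}$, although $0\in\hat\partial f(0)$.

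## 6. Conclusion

For a continuous attained supremum, we have replaced the weak\* closure in the convex estimate of [10] by the norm closure in two settings. The first is that of countable families on Asplund spaces, under local uniform continuity. The second is that of arbitrary families on separable spaces without $\ell_1$, when every point has a subdifferentiable active function. Both results keep the two-sided localization of values from [10], and the second uses only exactly active indices. Thus the boundary theorems of Simons, Rodé, and Godefroy extend from support functions to nonconvex continuous functions. We make no claim about norm versions of the nonconvex estimates in [10; 15].
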